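\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lmin}{\lambda^{\min}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\peel}{\textnormal{\textsc{Peel}}}
\newcommand{\peelstar}{\textnormal{\textsc{Peel-Minimax}}}
\newcommand{\multirisk}{\textnormal{\textsc{MultiRisk}}}

\title{\Large Multiple Risk Control by Peeling:\\ Exponential Tightness and the Exact Minimax Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

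\begin{document}
\maketitle

\begin{abstract}
A cascade of score filters can regulate several aspects of a generative model at test time, with each filter held to its own budget of expected cost.
Joshi, Sun, Hassani, and Dobriban calibrate such a cascade from $n$ exchangeable observations so that every budget is respected. They bound the unused part of the $j$-th budget, which we call the \emph{slack}, by $A_j/(n+1)$, where $A_j$ grows exponentially in $j$ and diverges as the costs approach zero.
We introduce PEEL, a randomized algorithm that sorts the data once per filter and controls all risks under the same assumptions.
For costs bounded by $b_j$, it replaces $A_j$ by $b_j/e$, and its slack is exponentially small in $n$ once the budgets can be exhausted with a positive margin.
Its thresholds never exceed those of the earlier method, and for i.i.d.\ data with positive costs its excess objective is $O(n^{-1/2})$ without smoothness assumptions, which is the optimal rate.
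We also determine how tight any valid procedure can be.
For costs in $[a_j,b_j]$ and budgets $\beta_j$ that can always be exhausted, the minimax slack is exactly $2\beta_j\rho_j^{n+1}/(1+\rho_j^{n+1})$, where $\rho_j=(b_j-a_j)/(b_j+a_j)$, and one procedure attains it for all constraints at once.
\end{abstract}

\section{Introduction}

Deployed generative models are commonly guarded by a sequence of filters.
Each filter scores the output on one criterion, such as safety or uncertainty, and the first score to cross its threshold triggers an intervention, such as a refusal.
Interventions are costly, so each filter is given a budget for its expected cost.
Good thresholds stay within these budgets and also use them up, since unspent budget corresponds to problematic outputs that could have been caught.

\citet{joshi} formalized this problem and proposed the \multirisk{} algorithm.
Their main theorem says that, with $n$ exchangeable calibration points, the $j$-th risk is at most its budget $\beta_j$, and under further conditions at least $\beta_j-A_j/(n+1)$.
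When all costs lie in $[a,b]$, their recursion for $A_j$ solves to
\begin{equation}\label{eq:old}
A_j=2b-a+(3b-2a)\big\{(1+b/a)^{j-1}-1\big\}.
\end{equation}
This constant reflects an analysis in which each stage must absorb the safety margins of all earlier stages.
For $j\ge2$ it is infinite when costs can vanish.

We show that margins need not accumulate along the cascade, and that the order $1/n$ can itself be improved.
Two ideas are involved.
First, each filter removes calibration points by a stopping rule, chosen so that a test point that passes the filter would not have changed which points were removed.
Second, a filter that is close to the end of its budget does not stop outright. It goes on with a probability proportional to what is left, so the remainder decays geometrically.

Our contributions are as follows.
\begin{itemize}
\item We give the \peel{} algorithm (Algorithm~\ref{alg:peel}), which controls every risk under the assumptions of \citet{joshi}.
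It replaces $A_j$ by $b_j/e$ for any number of constraints, allowing zero costs and tied scores, and its slack is exponentially small under a margin (Theorem~\ref{thm:main}).
A deterministic version has constant $b_j$ (Proposition~\ref{prop:det}).

\item We find the exact minimax slack, at every sample size, for positive costs and unrestricted thresholds (Theorem~\ref{thm:minimax}).
It is exponentially small, and it is zero only for constant costs.
Under a margin and for large $n$, a small correction of \peel{} attains it.

\item We show that the objective loss of \peel{} is at most that of \multirisk{} on every dataset.
We also improve the excess objective rate $(\log n/n)^{1/(2\nu^m)}$, obtained by \citet{joshi} for $m$ filters under Lipschitz and reverse $\nu$-H\"older conditions, to $n^{-1/2}$ with no condition on the scores, and we prove a matching lower bound (Theorem~\ref{thm:obj}).
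\end{itemize}

\section{Problem formulation}\label{sec:form}

We work in the framework of \citet{joshi}.

\textbf{Notation.}
Let $[r]=\{1,\dots,r\}$ and $x_{1:r}=(x_1,\dots,x_r)$, and let $\preceq$ denote the coordinatewise order.
Throughout, $N=n+1$.

\textbf{Scores, costs, and losses.}
A datapoint $Z$ consists of real scores $S_1,\dots,S_m$ and non-negative costs $V_1,\dots,V_{m+1}$.
In applications these are computed from a prompt, a generated response, and possibly a reference response.
Given thresholds $\lambda=\lambda_{1:m}$, \emph{behavior} $j\in[m]$ is triggered if $j$ is the first index with $S_j>\lambda_j$.
The constraint losses and the objective loss are
\[
L_j(\lambda)=V_j\,I(S_{1:(j-1)}\preceq\lambda_{1:(j-1)},\ S_j>\lambda_j),\quad j\in[m],
\qquad
L_{m+1}(\lambda)=V_{m+1}\,I(S_{1:m}\preceq\lambda).
\]

\textbf{Optimization problem.}
We are given budgets $\beta_j\ge0$ and domains $\Lambda_j=[\lmin_j,\lmax_j]$, whose endpoints may be infinite.
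With $\Lambda=\prod_j\Lambda_j$, the population problem is
\begin{equation}\label{eq:opt}
\min_{\lambda\in\Lambda}\ \E L_{m+1}(\lambda)
\quad\text{subject to}\quad \E L_j(\lambda)\le\beta_j\ \text{ for all } j\in[m].
\end{equation}

\textbf{Finite-sample setting.}
We observe $Z^{(1)},\dots,Z^{(n)}$, and $Z^{(N)}$ is the test point.
A superscript $(i)$ refers to the $i$-th datapoint, and $\bar L_j(\lambda)=N^{-1}\sum_{i=1}^N L_j^{(i)}(\lambda)$.
A \emph{procedure} maps the calibration data, and possibly independent randomness, to thresholds $\hat\lambda$.
Its $j$-th \emph{slack} is
\[
\Delta_j=\beta_j-\E L_j^{(N)}(\hat\lambda),
\]
where the expectation is over all sources of randomness.
A procedure is \emph{valid} on a class of laws if $\Delta_j\ge0$ for every $j$ and every law in the class.

\textbf{Ties.}
As usual in conformal prediction, we break ties at random.
Each datapoint carries an independent $\xi\sim\mathrm{Unif}(0,1)$, its scores are read as pairs $(S_j,\xi)$ in lexicographic order, and a real threshold $\lambda_j$ is read as $(\lambda_j,1)$.
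Losses at real thresholds are unchanged by this convention.
A threshold placed at a calibration score keeps that point's $\xi$, which matters only if the test score is tied with it.
We therefore treat the $N$ values of each score as distinct.

\section{Related work}

The closest work is that of \citet{joshi}, whose guarantees are, to our knowledge, the best available for \eqref{eq:opt} with general costs.
For $m=1$ their method is conformal risk control \citep{crc}, whose slack is at most $2b/N$ for losses bounded by $b$ under a condition on the jumps.
The one-filter risk also appears as the marginal deployment risk of \citet{baijin}.
\citet{andeol} calibrate several parameters in sequence under a different monotonicity pattern.
\citet{nonmono} treats non-monotone losses through algorithmic stability, and Learn then Test \citep{ltt} gives high-probability control of general risks.

\citet{bairamdas} characterize validity under exchangeability by a leave-one-out budget on each augmented sample, and they redistribute the unused part of this budget to improve a given valid rule. They also treat multiple risks.
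We use the same leave-one-out accounting.
Their focus is pointwise improvement and admissibility, while ours is the size of the slack.

Cutting the sample space with successive order statistics goes back to the tolerance regions of \citet{wald} and the statistically equivalent blocks of \citet{tukey}. \citet{fraser} and \citet{kemperman} allow later cuts to depend on earlier ones.
When all costs are constant, \peel{} is Wald's construction with randomly rounded block counts, in the manner of smoothed conformal prediction \citep{vovk}, so exact risk control in that case is classical.
\citet{calafiore} gives a general account of the stability property behind such exact laws, and \citet{yang} study coverage for stagewise calibration on surviving observations.
These results concern probabilities of events.
Here each event is weighted by a cost of the test point that the thresholds cannot depend on, and the number of points to cut depends on the observed costs.

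Our minimax lower bound uses an alternating sum over the vertices of a cube.
This device is familiar from impossibility results for budget-balanced mechanisms \citep{walker}, a setting where exponentially small worst-case imbalance also occurs \citep{guo,moulin}.

\section{Algorithms}

We present two procedures.
\peel{} is the one intended for use.
\peelstar{} modifies it with probability $O(1/n)$, and shows that the exact minimax slack is compatible with a near-optimal objective.

\subsection{The peeling algorithm}

Let $b_j>0$ be an upper bound on $V_j$.
Stage $j$ starts with total budget $N\beta_j$ and scans the remaining calibration points in decreasing order of $S_j$.
If the residual budget is $r$, the next point is assigned probability $\min\{1,r/b_j\}$.
This is the largest probability that is affordable whatever the cost of that point may be.
The residual is then reduced by the expected charge.
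One uniform variable turns these probabilities into a threshold.

\begin{algorithm}[ht]
\caption{\peel}\label{alg:peel}
\begin{algorithmic}[1]
\State \textbf{Input:} $n$ calibration points; budgets $\beta_j$, cost bounds $b_j$, domains $\Lambda_j$
\State Draw independent $U_1,\dots,U_m\sim\mathrm{Unif}(0,1)$; set $N\gets n+1$ and $\hat\cA_0\gets[n]$
\For{$j=1$ to $m$}
\State List the points of $\hat\cA_{j-1}$ with $S_j>\lmin_j$ in decreasing order of $S_j$
\State Call their $j$-th scores $s_1>\dots>s_M$ and their $j$-th costs $v_1,\dots,v_M$
\State $s_0\gets+\infty$ and $r_0\gets N\beta_j$
\For{$k=1$ to $M$}
\State $p_k\gets1$ if $s_k>\lmax_j$, and $p_k\gets\min\{1,r_{k-1}/b_j\}$ otherwise
\State $r_k\gets r_{k-1}-p_kv_k$
\EndFor
\State $k^*\gets\min\{k\in\{0,\dots,M\}:r_k<U_jb_j\}$, with $\min\emptyset=\infty$
\State $\hat\lambda_j\gets\min\{\lmax_j,s_{k^*}\}$ if $k^*<\infty$, and $\hat\lambda_j\gets\lmin_j$ otherwise
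\State Obtain $\hat\cA_j$ from $\hat\cA_{j-1}$ by \emph{removing} the listed points with $p_k\ge U_j$
\EndFor
\State \Return $\hat\lambda_{1:m}$
\end{algorithmic}
\end{algorithm}

For example, let $b_1=1$ and $N\beta_1=2$, and suppose that every cost happens to be $1/2$.
Conformal risk control catches the test point only when it ranks among the top three, and so spends $3/2$ of the total budget $2$.
\peel{} catches it with probabilities $1,1,1,\frac12,\frac14,\dots$ according to its rank, which spends all but an exponentially small amount.

The running time is $O(mn\log n)$, and no lower bound on the costs is needed.
Note that the point that defines a threshold is removed along with the points above it.
We write $\peel(I)$ for the output on the calibration points indexed by $I$, with $|I|+1$ in place of $N$, and $\E_U$ for the average over $U_{1:m}$ with the data fixed.

\subsection{The minimax correction}\label{sec:star}

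Here we assume that $V_j\in[a_j,b_j]$ with $a_j>0$, and that $\lmin_j<S_j\le\lmax_j$.
Let $\lambda^{[j]}$ be the vector $\lmax$ with its $j$-th entry replaced by $\lmin_j$.
Then $\lambda^{[j]}$ always triggers behavior $j$, while $\lmax$ triggers none.
Returning $\lambda^{[j]}$ with a small probability therefore adjusts the $j$-th risk alone.
To choose that probability we need to estimate the reciprocal of the mean cost, which we do with a truncated geometric series.
Put
\[
c_j=\frac{a_j+b_j}{2},\qquad
\rho_j=\frac{b_j-a_j}{b_j+a_j},\qquad
x_j^{(i)}=1-\frac{V_j^{(i)}}{c_j}\in[-\rho_j,\rho_j],
\]
\begin{equation}\label{eq:G}
\tilde\beta_j=\frac{\beta_j}{1+\rho_j^N},\qquad
G_j=\frac{N}{c_j}\int_0^1\prod_{i=1}^n\Big(1-\frac{tV_j^{(i)}}{c_j}\Big)\,dt .
\end{equation}

Let $B=O(\log n)$ be the least positive integer with $\max_j\rho_j^B\le n^{-2}$.
Split $[n]$ into fixed blocks $I_1,\dots,I_m$ of size $B$ and a remainder $I_0$, and let $i_j=\max I_j$.
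For an index set $I$, define the leave-one-out risk
\begin{equation}\label{eq:psi}
\psi_j(I)=\frac1{|I|}\sum_{i\in I}\E_U L_j^{(i)}\big(\peel(I\setminus\{i\})\big).
\end{equation}
With empty products equal to one, set
\[
w_j=1-\prod_{i\in I_j}x_j^{(i)},\qquad
g_j=\frac1{c_j}\sum_{k\in I_j}\ \prod_{i\in I_j,\,i<k}x_j^{(i)},\qquad
H_j=g_j\,\psi_j(I_0\cup\{i_j\})\prod_{\ell\ne j}w_\ell .
\]
Let $\bar H_j$ be the average of $H_j$ over all orderings of the calibration data, and define
\begin{equation}\label{eq:pi}
\pi_0=\Big(1-\frac1n\Big)\prod_{\ell=1}^m w_\ell,\qquad
\pi_j=\tilde\beta_jG_j-\Big(1-\frac1n\Big)\bar H_j,\quad j\in[m].
\end{equation}
\peelstar{} returns $\peel(I_0)$ with probability $\pi_0$, returns $\lambda^{[j]}$ with probability $\pi_j$, and returns $\lmax$ otherwise.
Theorem~\ref{thm:minimax} gives conditions under which these are probabilities.
We make no claim that they can be computed efficiently.

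\section{Theoretical guarantees}

We first state the three main results, and then give the conditions and intermediate steps.
The conditions of Section~\ref{sec:ubconds} are exchangeability, costs $V_j\in[a_j,b_j]$ with $a_j\ge0$, and feasibility of $\lmax$.
Condition~\ref{cond:full} adds that $a_j>0$ and that the domains cover the scores.
Under it, we write
\[
\gamma_j=\sum_{\ell=1}^j\frac{\beta_\ell}{a_\ell},
\]
which bounds the fraction of the population that the first $j$ filters can catch within their budgets.

\begin{theorem}[Risk control with exponentially small slack]\label{thm:main}
Assume the conditions of Section~\ref{sec:ubconds}, run \peel, and fix $j\in[m]$.
\begin{enumerate}
\item \textnormal{(Risk control)} $\E L_j^{(N)}(\hat\lambda)\le\beta_j$.
\item \textnormal{(Tightness)} If $\bar L_j(\lmin)\ge\beta_j+\epsilon b_j$ a.s.\ for some $\epsilon\ge0$, then
\[
\Delta_j\le\frac{b_j}{eN}\,e^{-N\epsilon}.
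\]
\item \textnormal{(Tightness for i.i.d.\ data)} If the data are i.i.d., and some $\lambda\in\Lambda$ and $\epsilon>0$ satisfy $\E L_\ell(\lambda)\ge\beta_\ell+\epsilon b_\ell$ for all $\ell\le j$, then
\[
\Delta_j\le2jb_j\,e^{-N\epsilon^2/2}.
\]
\item \textnormal{(Tightness for positive costs)} Assume Condition~\ref{cond:full}.
Let $q_j=\max_{\ell\le j}(1-a_\ell/b_\ell)$, and suppose that $t_j=N(1-\gamma_j)-j+1$ is positive.
If $q_j=0$ then $\Delta_j=0$, and otherwise
\begin{equation}\label{eq:gamma}
\Delta_j\le\beta_j\,q_j^{t_j}\sum_{k=0}^{j-1}\frac{\{t_j\log(1/q_j)\}^k}{k!}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
Part 1 uses the assumptions of the risk control result of \citet{joshi}.
Their tightness result also assumes continuous scores, positive costs, a strengthened feasibility condition, and $L_j^{(i)}(\lmin)>\beta_j$ a.s.\ for all $i$ and $j$.
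The last assumption alone implies the hypothesis of part 2 with $\epsilon=0$.
Read literally, it cannot hold for $j=1$ and $j=2$ together, because a datapoint triggers at most one behavior.
Their argument uses it through the average $\bar L_j(\lmin)$, so we state our hypothesis in that form, which can hold for all $j$ at once.
\end{remark}

Next we ask how small the slack of any valid procedure can be.
Let $\cP$ be the class of all laws satisfying Conditions~\ref{cond:exch}, \ref{cond:bdd}, and \ref{cond:full}, for given cost bounds and domains with $\lmin_j<\lmax_j$.
If $V_j\equiv a_j$ for all $j$, then $\sum_j\E L_j/a_j\le1$.
Thus $\gamma_m\le1$ is necessary for the budgets to be exhaustible under every law in $\cP$.

\begin{theorem}[Exact minimax slack]\label{thm:minimax}
Suppose that $\beta_1,\dots,\beta_m>0$ and $\gamma_m\le1$.
\begin{enumerate}
\item For every $n\ge1$ and $j\in[m]$,
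\[
\min_{\text{procedures valid on }\cP}\ \ \sup_{P\in\cP}\ \Delta_j
\;=\;\Delta_j^*:=\frac{2\beta_j\,\rho_j^{\,n+1}}{1+\rho_j^{\,n+1}},
\qquad \rho_j=\frac{b_j-a_j}{b_j+a_j},
\]
and a single procedure attains the minimum for all $j$.
\item If $\gamma_m<1$, then for all $n\ge n_0$, \peelstar{} is well defined, has $\pi_0=1-O(1/n)$, and satisfies $0\le\Delta_j\le\Delta_j^*$ for all $j\in[m]$ and $P\in\cP$.
Here $n_0$ and the implied constant depend only on $m$, the budgets, and the cost bounds.
\end{enumerate}
\end{theorem}

If the ratios $a_\ell/b_\ell$ are all equal, then $q_j^2\le\rho_j\le q_j$.
In that case the uncorrected \peel{} already attains the optimal exponent up to a factor $2/(1-\gamma_j)$.

A small slack does not by itself make thresholds useful, and the procedure in part 1 ignores the scores.
Our last result shows that \peel{} and \peelstar{} also nearly minimize the objective.

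\begin{theorem}[Near-optimal objective]\label{thm:obj}
Assume the conditions of Section~\ref{sec:ubconds}, and let $\hat\lambda$ be the output of \peel.
\begin{enumerate}
\item \textnormal{(Dominance)} Let $\lambda^{\mathrm{MR}}$ be the \multirisk{} thresholds computed from the same inputs.
Then $\hat\lambda\preceq\lambda^{\mathrm{MR}}$, and so $L_{m+1}^{(N)}(\hat\lambda)\le L_{m+1}^{(N)}(\lambda^{\mathrm{MR}})$, a.s.
\item \textnormal{(Rate)} Suppose that the data are i.i.d.\ and that $a_j>0$ for all $j\in[m]$, and put $\kappa=\prod_{j=1}^m b_j/a_j$.
For every $\lambda^*$ feasible for \eqref{eq:opt},
\[
\E L_{m+1}^{(N)}(\hat\lambda)-\E L_{m+1}(\lambda^*)\le b_{m+1}\,\kappa\left(\frac12\sqrt{\frac mN}+\frac mN\right).
\]
In the setting of Theorem~\ref{thm:minimax}(2), \peelstar{} obeys the same bound up to an additive $O(1/n)$.
\item \textnormal{(Optimality)} Let $N\ge2m$ and $\beta_j=b_j/(2m)$.
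There is an i.i.d.\ law in $\cP$ with continuous scores under which every procedure valid on $\cP$ exceeds the optimal value of \eqref{eq:opt} by at least $\frac{b_{m+1}}{18}\sqrt{m/N}$.
\end{enumerate}
\end{theorem}

The rate in $n$ is therefore optimal among procedures valid under exchangeability.
For constant constraint costs we have $\kappa=1$, and the dependence on $m$ is optimal too.

\subsection{Upper bounds on the constraint risks}

\subsubsection{Conditions for the upper bound}\label{sec:ubconds}

\begin{condition}[Exchangeability]\label{cond:exch}
The law of $(Z^{(1)},\dots,Z^{(N)})$ is invariant under permutations.
\end{condition}

\begin{condition}[Bounded costs]\label{cond:bdd}
Almost surely, $V_j\in[a_j,b_j]$ for $j\in[m]$ and $V_{m+1}\in[0,b_{m+1}]$, where $a_j\ge0$ and $0<b_j<\infty$.
\end{condition}

\begin{condition}[Feasibility]\label{cond:feas}
Almost surely, $L_j^{(i)}(\lmax)\le\beta_j$ for all $j\in[m]$ and $i\in[N]$.
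\end{condition}

\subsubsection{The augmented run}

For the analysis, run Algorithm~\ref{alg:peel} starting from $\cA_0=[N]$ instead of $[n]$, with the same $U_{1:m}$ and the same initial residuals $N\beta_j$.
We call this the \emph{augmented run}.
Let $\cA_j$ be the set of points remaining after its $j$-th stage, and let $R_j$ be the last residual $r_M$ of that stage.
The augmented run treats the $N$ points symmetrically.
It uses the unobserved test costs, but the thresholds $\hat\lambda$ reproduce exactly what it does to the test point.

\begin{lemma}[Exact coupling]\label{lem:couple}
Fix data satisfying Conditions~\ref{cond:bdd} and \ref{cond:feas}, and any $U_{1:m}\in(0,1]^m$.
In each stage of either run, the residuals are non-negative and non-increasing.
For every $j\in[m]$, the test point triggers behavior $j$ under $\hat\lambda$ if and only if the augmented run removes it at stage $j$.
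\end{lemma}

The reason is that the decision to remove a point depends only on the points scanned before it.
If the test point is not removed, the removals ended before it was reached, so it has no effect on the set passed to the next stage.

\subsubsection{An identity for the slack}

\begin{theorem}[The slack is the final residual]\label{thm:identity}
For fixed data satisfying Conditions~\ref{cond:bdd} and \ref{cond:feas}, the leave-one-out risk \eqref{eq:psi} satisfies $\psi_j([N])=\beta_j-\E_UR_j/N$.
If Condition~\ref{cond:exch} also holds, then
\[
\Delta_j=\E R_j/N\ \ge\ 0 .
\]
\end{theorem}

This gives Theorem~\ref{thm:main}(1).
Lemma~\ref{lem:couple} and Theorem~\ref{thm:identity} are proved in Appendix~\ref{pf:couple}.

\subsection{Lower bounds on the constraint risks}

By Theorem~\ref{thm:identity}, tightness is a question about the scalar recursion for the residual.

\subsubsection{Non-negative costs}

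\begin{lemma}[Decay of the residual]\label{lem:decay}
Under Conditions~\ref{cond:bdd} and \ref{cond:feas}, at stage $j$ of the augmented run and for $0\le k\le M$,
\[
r_k\le b_j\exp\Big(-1-\frac{v_1+\dots+v_k-N\beta_j}{b_j}\Big).
\]
\end{lemma}

It remains to ensure that enough cost reaches stage $j$.
Any threshold vector that overspends the relevant budgets certifies this.

\begin{theorem}[General bound on the slack]\label{thm:general}
Assume the conditions of Section~\ref{sec:ubconds}.
Fix $j\in[m]$, $\lambda\in\Lambda$, and $\epsilon\ge0$.
Let $J=\{\ell<j:\lambda_\ell>\lmin_\ell\}$, and let $\mathcal E$ be the event that $\bar L_\ell(\lambda)\ge\beta_\ell+\epsilon b_\ell$ for all $\ell\in J\cup\{j\}$.
Then \peel{} satisfies
\[
\Delta_j\le\Big(\frac{b_j}N+|J|\beta_j\Big)e^{-1-N\epsilon}+\beta_j\PP(\mathcal E^c).
\]
\end{theorem}

Appendix~\ref{pf:general} proves these two results and deduces parts 2 and 3 of Theorem~\ref{thm:main}.

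\begin{remark}[Partially ordered filters]\label{rem:dag}
\citet{joshi} suggest extending their method to graph-structured dependencies.
Let $\prec$ be a strict partial order on $[m]$ compatible with the numbering, and let $L_j(\lambda)=V_jI(S_\ell\le\lambda_\ell\text{ for all }\ell\prec j,\ S_j>\lambda_j)$.
If stage $j$ starts from the points that no stage $\ell\prec j$ has removed, parts 1--3 of Theorem~\ref{thm:main} continue to hold; see Appendix~\ref{pf:general}.
\end{remark}

\subsubsection{Positive costs}

\begin{condition}[Positive costs and full domains]\label{cond:full}
For $j\in[m]$, we have $a_j>0$, and $\lmin_j<S_j\le\lmax_j$ a.s.
\end{condition}

This implies Condition~\ref{cond:feas}.
Under it, stage $\ell$ removes at most $N\beta_\ell/a_\ell+1$ points, plus an excess with a geometric tail.
Stage $j$ therefore has about $N(1-\gamma_j)$ points to spare, and each of them multiplies its residual by at most $q_j$.

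\begin{proposition}[A bound for every dataset]\label{prop:gamma}
Fix data satisfying Conditions~\ref{cond:bdd} and \ref{cond:full}, and suppose that $t_j>0$.
Then $\E_UR_j/N$ is zero if $q_j=0$, and is otherwise at most the right side of \eqref{eq:gamma}.
\end{proposition}

Together with Theorem~\ref{thm:identity}, this gives Theorem~\ref{thm:main}(4).
The proof is in Appendix~\ref{pf:gamma}.

\subsubsection{The role of randomization}

The exponential growth in \eqref{eq:old} can be removed without the variables $U_j$.
Randomization is what takes the slack below order $1/n$.

\begin{proposition}[Deterministic peeling]\label{prop:det}
Assume the conditions of Section~\ref{sec:ubconds}, and run Algorithm~\ref{alg:peel} with $U_1=\dots=U_m=1$.
Then $\Delta_j\ge0$, and $\Delta_j\le b_j/N$ whenever $\bar L_j(\lmin)\ge\beta_j$ a.s.
Already for $m=1$, no valid, deterministic, permutation-invariant choice of real thresholds achieves a smaller constant for all budgets.
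\end{proposition}

The proof is in Appendix~\ref{pf:det}.

\subsection{The minimax slack}

The obstruction to zero slack is that the thresholds cannot depend on the test cost.
If the $j$-th costs are a random ordering of $v\in\{a_j,b_j\}^N$, independent of everything else, the risk has the form $N^{-1}\sum_iv_i\phi(v_{-i})$, where $v_{-i}$ omits the $i$-th entry.
A product of signed weights annihilates every function of this form but not the constants, and this yields $\Delta_j^*$ as a lower bound.
The matching construction rests on the identity
\begin{equation}\label{eq:Gid}
\E\big[V_j^{(N)}G_j\big]=1-\E\prod_{i=1}^Nx_j^{(i)}\ \in\ [1-\rho_j^N,\,1+\rho_j^N].
\end{equation}
Theorem~\ref{thm:minimax} is proved in Appendices~\ref{pf:mm1} and \ref{pf:mm2}.

\begin{remark}[The constant $1/e$]
Take $m=1$ and $a_1=\beta_1=b_1/(2N)$.
Every law in $\cP$ satisfies the hypothesis of Theorem~\ref{thm:main}(2) with $\epsilon=0$, and $N\Delta_1^*/b_1\to1/(e+1)$.
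So, uniformly over budgets and sample sizes, the constant $1/e$ cannot be lowered below $1/(e+1)$.
\end{remark}

\begin{remark}[Independent data]
Requiring validity only for i.i.d.\ laws does not permit faster than exponential decay.
Suppose $a_j<b_j$, and let the $j$-th costs be i.i.d.\ on $\{a_j,b_j\}$ with mean $\mu$, independent of everything else.
The risk is a polynomial $f(\mu)$ of degree at most $N$ with $f(0)=0$.
If $0\le\beta_j-f\le\Delta$ on $[a_j,b_j]$, then $|\beta_j-\Delta/2-f|\le\Delta/2$ there.
A polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^N$ at any $|x|\ge1$, by the extremal property of Chebyshev polynomials \citep{rivlin}.
Evaluating at $\mu=0$ gives $\Delta\ge\beta_j(\rho_j/2)^N$.
\end{remark}

\subsection{Near-optimality of the objective}

The smoothness conditions of \citet{joshi} are used to turn errors in the risks into errors in the thresholds, and back again.
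We avoid both steps by counting points.
For a feasible $\lambda^*$, let $D_j$ be the number of points that survive $j$ stages of the augmented run although $\lambda^*_{1:j}$ catches them.
Each such point can use at most $b_{j+1}$ of the next budget, and so displaces at most $b_{j+1}/a_{j+1}$ other points on average.

\begin{lemma}[Propagation of missed points]\label{lem:missed}
Fix data satisfying Conditions~\ref{cond:bdd} and \ref{cond:feas} with all $a_j>0$, and fix $\lambda^*\in\Lambda$.
Then $D_0=0$ and, for $j\in[m]$,
\[
\E_UD_j\le\frac{b_j}{a_j}\Big\{\E_UD_{j-1}+1+\frac{N(\bar L_j(\lambda^*)-\beta_j)_+}{b_j}\Big\}.
\]
\end{lemma}

The lemma and Theorem~\ref{thm:obj} are proved in Appendix~\ref{pf:obj}.

\section{Illustration: size of the guarantees}

Table~\ref{tab} evaluates the bounds for three filters and $n=500$, the dimensions of the language model experiment of \citet{joshi}.
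We take costs in $[1/2,1]$ and budgets $\beta_j=0.1$.
The earlier bound allows about a third of the last budget to go unused.
Under the hypothesis discussed in Remark~\ref{rem:hyp}, ours allows less than one percent.
With full threshold domains the slack of \peel{} is negligible, so the further gain from the minimax correction is of theoretical interest only.
All entries concern risks averaged over the calibration data. The risk conditional on one calibration set still fluctuates.

\begin{table}[ht]
\centering
\caption{Upper bounds on the slack $\Delta_j$, rounded up. The last two rows assume Condition~\ref{cond:full}.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Bound & $j=1$ & $j=2$ & $j=3$\\
\midrule
\multirisk, $A_j/N$ & $0.0030$ & $0.011$ & $0.035$\\
\peel, Theorem~\ref{thm:main}(2) with $\epsilon=0$ & $0.00074$ & $0.00074$ & $0.00074$\\
\peel, Theorem~\ref{thm:main}(4) & $10^{-121}$ & $10^{-88}$ & $10^{-56}$\\
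Minimax value $\Delta_j^*$ & $10^{-239}$ & $10^{-239}$ & $10^{-239}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A cascade of filters can be calibrated on a single exchangeable sample with a slack that does not compound across stages and that is exponentially small under a margin.
For positive costs and full domains we have identified the best possible slack exactly, and shown that under a margin it is compatible with the optimal rate for the objective.

Two questions remain open.
We do not know the best dependence of the excess objective on the cost ratios $b_j/a_j$.
Also, our coupling covers graphs in which only passing points move on, and a different argument seems necessary when caught points are routed to further calibrated filters.

\appendix
\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:couple} and Theorem~\ref{thm:identity}}\label{pf:couple}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
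\emph{Residuals.}
Stage $\ell$ removes every remaining point with $S_\ell>\lmax_\ell$.
Hence a point listed at stage $j$ with $S_j>\lmax_j$ has $V_j=L_j(\lmax)\le\beta_j$.
Such points come first in the list and number at most $N$, so the residual stays non-negative while they are scanned.
For each later point, $r_{k-1}\ge0$ implies $0\le p_kv_k\le r_{k-1}$.
This proves the first claim.

\emph{One stage.}
Suppose that $\cA_{j-1}=\hat\cA_{j-1}\cup\{N\}$, and write $s=S_j^{(N)}$.
We show that
\begin{itemize}
\item[(i)] the augmented run removes $N$ at stage $j$ if and only if $s>\hat\lambda_j$;
\item[(ii)] if it does not, the two runs remove the same points at stage $j$.
\end{itemize}
Note that $\lmin_j\le\hat\lambda_j\le\lmax_j$.
If $s>\lmax_j$, then $N$ is removed and $s>\hat\lambda_j$.
If $s\le\lmin_j$, then $N$ is not listed, $s\le\hat\lambda_j$, and the two lists coincide.

Now let $\lmin_j<s\le\lmax_j$.
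Use $s_k$, $r_k$, and $k^*$ for the calibration run, and let $k$ be the number of its listed scores above $s$.
The two runs agree on their first $k$ listed points, so the augmented run gives the test point probability $\min\{1,r_k/b_j\}$.
It is thus removed if and only if $r_k\ge U_jb_j$.
Since the residuals are non-increasing, this is equivalent to $k<k^*$, and hence to $s>\hat\lambda_j$.
This proves (i).
If $r_k<U_jb_j$, then in both runs every point after the first $k$ has score at most $\lmax_j$ and meets a residual below $U_jb_j$.
None of these points is removed, which proves (ii).

\emph{Induction.}
We have $\cA_0=\hat\cA_0\cup\{N\}$.
By (i) and (ii), the relation $\cA_j=\hat\cA_j\cup\{N\}$ persists as long as the test point passes the thresholds, and the test point is removed at the first threshold that it exceeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
The augmented run does not depend on which point is designated as the test point.
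Applying Lemma~\ref{lem:couple} with each $i\in[N]$ in that role gives
\begin{equation}\label{eq:loo}
\sum_{i=1}^NL_j^{(i)}\big(\peel([N]\setminus\{i\})\big)=\sum_{i\in\cA_{j-1}\setminus\cA_j}V_j^{(i)}=\sum_{k=1}^Mv_kI(U_j\le p_k),
\end{equation}
where the right side refers to stage $j$ of the augmented run.
The list and the numbers $p_k$ are determined by the data and $U_{1:(j-1)}$.
Averaging over $U_j$ therefore gives $\sum_kp_kv_k=r_0-r_M=N\beta_j-R_j$.
Averaging over $U_{1:(j-1)}$ proves the first claim.
Under exchangeability, all terms on the left of \eqref{eq:loo} have expectation $\E L_j^{(N)}(\hat\lambda)$, which proves the second.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:decay} and Theorem~\ref{thm:general}}\label{pf:general}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
We may assume $r_k>0$, so that $y_i=r_i/b_j>0$ for all $i\le k$.
Let $\Phi(y)=\log y$ for $y\le1$ and $\Phi(y)=y-1$ for $y\ge1$.
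This function is concave, with $\Phi'(y)=1/\min\{1,y\}$ and $\log y\le\Phi(y)\le y-1$.
Since $p_i\ge\min\{1,y_{i-1}\}$, concavity gives
\[
\Phi(y_i)\le\Phi(y_{i-1})-\Phi'(y_{i-1})\frac{p_iv_i}{b_j}\le\Phi(y_{i-1})-\frac{v_i}{b_j}.
\]
Summing over $i\le k$ yields $\log y_k\le N\beta_j/b_j-1-\sum_{i\le k}v_i/b_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix data in $\mathcal E$.
Say that stage $\ell$ of the augmented run \emph{overshoots} if it removes a point with $S_\ell\le\lambda_\ell$.
A stage $\ell<j$ outside $J$ cannot overshoot, since it lists no such point.

Let $\ell\in J\cup\{j\}$, and condition on values of $U_{1:(\ell-1)}$ for which no earlier stage overshoots.
Then every point with $S_{1:(\ell-1)}\preceq\lambda_{1:(\ell-1)}$ belongs to $\cA_{\ell-1}$.
The listed points with $S_\ell>\lambda_\ell$ form an initial segment of the list, and their total cost is at least $N\bar L_\ell(\lambda)\ge N\beta_\ell+N\epsilon b_\ell$.
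By Lemma~\ref{lem:decay}, the residual after this segment is at most $b_\ell e^{-1-N\epsilon}$.

Later listed points have $S_\ell\le\lambda_\ell\le\lmax_\ell$, and hence $p_k\le e^{-1-N\epsilon}$.
So for $\ell\in J$, overshooting requires $U_\ell\le e^{-1-N\epsilon}$.
By considering the first stage to overshoot, the probability that any stage before $j$ does so is at most $|J|e^{-1-N\epsilon}$.
If none does, the case $\ell=j$ gives $R_j\le b_je^{-1-N\epsilon}$.
In all other cases, including data outside $\mathcal E$, we use $R_j\le N\beta_j$.
Theorem~\ref{thm:identity} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
For part 2, take $\lambda=\lmin$ in Theorem~\ref{thm:general}, so that $J=\emptyset$ and $\PP(\mathcal E^c)=0$.
For part 3, apply that theorem with $\epsilon/2$.
Hoeffding's inequality and a union bound give $\PP(\mathcal E^c)\le je^{-N\epsilon^2/2}$.
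The hypothesis forces $\epsilon\le1$ and $\beta_j\le b_j$, so
\[
\Delta_j\le jb_je^{-N\epsilon/2}+jb_je^{-N\epsilon^2/2}\le2jb_je^{-N\epsilon^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:dag}]
By transitivity, a point available at stage $j$ was available, and was not removed, at every stage $\ell\prec j$.
The argument for non-negative residuals is therefore unchanged.
Suppose that the test point passes all thresholds $\ell\prec j$.
Induction over these stages, using (i) and (ii) from Appendix~\ref{pf:couple}, shows that each removes the same points in both runs.
Thus (i) applies at stage $j$.
Otherwise, let $\ell\prec j$ be minimal among the thresholds that the test point exceeds.
By the first case, it is removed at stage $\ell$, so it is unavailable at stage $j$ and also has $L_j=0$.
Hence the first and last expressions in \eqref{eq:loo} are still equal, and Theorem~\ref{thm:identity} follows as before.
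In the proof of Theorem~\ref{thm:general}, the absence of earlier overshoots still makes every point with $L_\ell(\lambda)>0$ available at stage $\ell$, which is all that was used.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{pf:gamma}

\begin{proof}
Take any $q\in(0,1)$ with $q\ge q_j$.
Put $\omega=\log(1/q)$ and $X_\ell=\log(1/U_\ell)$, so that the $X_\ell$ are independent standard exponential variables.
Consider stage $\ell\le j$, and let $y_\ell=N\beta_\ell/a_\ell$ and $k_0=\lfloor y_\ell\rfloor$.
By Condition~\ref{cond:full}, all $M=|\cA_{\ell-1}|$ points are listed and $p_k=\min\{1,r_{k-1}/b_\ell\}$.

If $k_0\le M$, then $r_{k_0}<b_\ell$.
Indeed, otherwise $p_1=\dots=p_{k_0}=1$, and then $r_{k_0}\le N\beta_\ell-k_0a_\ell<a_\ell\le b_\ell$, a contradiction.
For $k>k_0$ we thus have $r_k=r_{k-1}(1-v_k/b_\ell)\le qr_{k-1}$, so
\begin{equation}\label{eq:geo}
r_k\le\min\{b_\ell,N\beta_\ell\}\,q^{k-k_0},\qquad k_0\le k\le M.
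\end{equation}
For an integer $t\ge0$, removing the point in position $k_0+1+t$ therefore requires $U_\ell\le q^t$, that is, $t\le X_\ell/\omega$.
So stage $\ell$ removes at most $y_\ell+1+X_\ell/\omega$ points, and
\[
|\cA_{j-1}|-y_j\ \ge\ t_j-(X_1+\dots+X_{j-1})/\omega .
\]
By \eqref{eq:geo} and $R_j\le N\beta_j$, we have $R_j\le N\beta_jq^{(|\cA_{j-1}|-y_j)_+}$.
Since $q^{z_+}=\PP(X_j>\omega z)$ for every real $z$,
\[
\frac{\E_UR_j}{N}\le\beta_j\,\PP(X_1+\dots+X_j>\omega t_j)=\beta_j\,e^{-\omega t_j}\sum_{k=0}^{j-1}\frac{(\omega t_j)^k}{k!}.
\]
Take $q=q_j$ if $q_j>0$, and let $q\downarrow0$ otherwise.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}\label{pf:det}

\begin{proof}
With $U_j=1$, stage $j$ of the augmented run removes the points with $p_k=1$.
These form an initial segment, say of length $K$, with total cost $N\beta_j-r_K$.
By \eqref{eq:loo} and exchangeability, $\Delta_j=\E r_K/N\ge0$.
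If $K<M$, then $r_K<b_j$.
Every point with $L_j(\lmin)>0$ is listed at stage $j$, so if $K=M$, then $r_K\le N\beta_j-N\bar L_j(\lmin)\le0$.
Hence $\Delta_j\le b_j/N$.

For the last claim, let $V_1\equiv b_1$, and let the data be a uniformly random ordering of $N$ fixed points with distinct scores in $(\lmin_1,\lmax_1]$.
The risk of a deterministic permutation-invariant procedure is then an integer multiple of $b_1/N$.
If $N\beta_1/b_1$ is just below an integer in $[N]$, validity forces a slack arbitrarily close to $b_1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}, part 1}\label{pf:mm1}

We drop the index $j$ from $a,b,c,\rho,\beta,V,x$, and $G$ when no confusion can arise.

\begin{lemma}\label{lem:G}
Under every law in $\cP$, identity \eqref{eq:Gid} holds, and a.s.
\[
\max\Big\{0,\ \frac1b-\frac{(1-a/b)^N}{a}\Big\}\le G\le\frac1a .
\]
Moreover, $G=c^{-1}\sum_{k=0}^n\sigma_k$, where $\sigma_k$ is the average of $\prod_{i\in I}x^{(i)}$ over all $I\subseteq[n]$ of size $k$.
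\end{lemma}

\begin{proof}
By exchangeability,
\[
\E[V^{(N)}G]=\E\int_0^1\sum_{i=1}^N\frac{V^{(i)}}c\prod_{k\in[N]\setminus\{i\}}\Big(1-\frac{tV^{(k)}}c\Big)dt .
\]
The integrand is the derivative of $-\prod_{k=1}^N(1-tV^{(k)}/c)$, which proves \eqref{eq:Gid}.

Let $y=V^{(i)}/c\in[1-\rho,1+\rho]\subseteq[0,2]$.
For $t\le1/2$ we have $|1-(1-t)y|\le1-ty$.
Pairing $t$ with $1-t$ in \eqref{eq:G} shows that $G\ge0$.
For all $t\in[0,1]$ we have $|1-ty|\le1-t(1-\rho)=1-ta/c$, and integrating gives $G\le1/a$.
On $[0,c/b]$ each factor is at least $1-tb/c\ge0$, so this range contributes at least $1/b$ to $G$.
The range $[c/b,1]$ contributes at most $\frac Nc\int_{c/b}^1(1-ta/c)^ndt\le(1-a/b)^N/a$ in absolute value.

For the last claim, write $1-tV^{(i)}/c=(1-t)+tx^{(i)}$, expand the product, and use $N\int_0^1t^k(1-t)^{n-k}dt=\binom nk^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(1)]
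\emph{Upper bound.}
Return $\lambda^{[j]}$ with probability $\tilde\beta_jG_j$ for each $j$, and $\lmax$ otherwise.
By Lemma~\ref{lem:G}, these probabilities are non-negative and sum to at most $\gamma_m\le1$.
By \eqref{eq:Gid}, the $j$-th risk is
\begin{equation}\label{eq:target}
\tilde\beta_j\,\E[V_j^{(N)}G_j]\in\Big[\beta_j\frac{1-\rho_j^N}{1+\rho_j^N},\ \beta_j\Big]=[\beta_j-\Delta_j^*,\ \beta_j].
\end{equation}

\emph{Lower bound.}
Fix $j$ and a valid procedure.
If $a=b$ there is nothing to prove, so let $a<b$.
Draw the scores i.i.d.\ from a fixed continuous law allowed by Condition~\ref{cond:full}, and hold all costs other than $V_j$ constant.
For $v\in\{a,b\}^N$, let $P_v\in\cP$ be the law under which the $j$-th costs are an independent, uniformly random ordering of $v$.

Given that the test point receives entry $i$, the joint law of the calibration data and the test scores depends only on $v_{-i}$.
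The $j$-th risk under $P_v$ is therefore $f(v)=N^{-1}\sum_iv_i\phi(v_{-i})$, where $\phi(v_{-i})$ is the conditional probability of behavior $j$.
Define the signed weights
\[
\mu(a)=\frac b{b-a},\qquad\mu(b)=-\frac a{b-a},\qquad W(v)=\prod_{i=1}^N\mu(v_i).
\]
Since $a\mu(a)+b\mu(b)=0$, summing the $i$-th term of $f$ over $v_i$ first shows that $\sum_vW(v)f(v)=0$.
Also $\sum_vW(v)=1$ and $\sum_v|W(v)|=\rho^{-N}$, so the positive weights sum to $(1+\rho^{-N})/2$.
Validity gives $\beta-f(v)\ge0$ for all $v$, and hence
\[
\beta=\sum_vW(v)\{\beta-f(v)\}\le\frac{1+\rho^{-N}}2\,\max_v\{\beta-f(v)\}.
\]
Thus some $P_v$ has slack at least $2\beta/(1+\rho^{-N})=\Delta_j^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}, part 2}\label{pf:mm2}

\begin{proof}
All $O(\cdot)$ terms below are uniform over datasets satisfying Conditions~\ref{cond:bdd} and \ref{cond:full}.

\emph{The weights are probabilities.}
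We have $|I_0|=n-O(\log n)$ and $\gamma_m<1$.
Theorem~\ref{thm:identity} and Proposition~\ref{prop:gamma}, applied to $|I_0|+1$ points, show that $\beta_j-\psi_j(I_0\cup\{i_j\})$ is exponentially small, and in particular $O(n^{-2})$.
By the choice of $B$, we have $w_\ell\ge0$ and $w_\ell=1+O(n^{-2})$.
Since $c_j(1-\rho_j)=a_j$, we have $|g_j|\le1/a_j$.
It follows that $H_j=\beta_jg_j+O(n^{-2})$.

The average of $g_j$ over all orderings is $c_j^{-1}\sum_{k=0}^{B-1}\sigma_k$, in the notation of Lemma~\ref{lem:G}.
As $|\sigma_k|\le\rho_j^k$, this differs from $G_j$ by at most $\rho_j^B/a_j$.
Hence $\bar H_j=\beta_jG_j+O(n^{-2})$.
Using also $\tilde\beta_j=\beta_j+O(n^{-2})$, we obtain from \eqref{eq:pi} that
\[
\pi_0=1-\frac1n+O(n^{-2}),\qquad \pi_j=\frac{\beta_jG_j}{n}+O(n^{-2}).
\]
By Lemma~\ref{lem:G}, $1/(2b_j)\le G_j\le1/a_j$ for large $n$.
So for large $n$ all the weights are non-negative, and
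\[
\pi_0+\sum_{j=1}^m\pi_j\le1-\frac{1-\gamma_m}n+O(n^{-2})\le1 .
\]

\emph{The risk.}
Write $w=\prod_\ell w_\ell$.
The $j$-th risk of \peelstar{} is
\begin{equation}\label{eq:starrisk}
\Big(1-\frac1n\Big)\E\big[w\,L_j^{(N)}(\peel(I_0))\big]+\E\big[\pi_jV_j^{(N)}\big].
\end{equation}
The factor $w$ involves no point of $I_0\cup\{N\}$.
By exchangeability of those points, the first expectation equals $\E[w\,\psi_j(I_0\cup\{N\})]$.
Now expand $w_j$ by the telescoping identity
\[
w_j=\sum_{k\in I_j}\frac{V_j^{(k)}}{c_j}\prod_{i\in I_j,\,i<k}x_j^{(i)}.
\]
The $k$-th resulting term involves only the points $k$ and $N$, the points of $I_j$ below $k$, and the blocks $I_\ell$ for $\ell\in\{0,\dots,m\}\setminus\{j\}$.
Relabel $k$ as $N$ and $N$ as $i_j$, and leave the other indices that appear unchanged.
This relabeling is injective because $i_j\ge k$, so it preserves the expectation.
Summing over $k$ gives
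\[
\E\big[w\,\psi_j(I_0\cup\{N\})\big]=\E\big[V_j^{(N)}H_j\big]=\E\big[V_j^{(N)}\bar H_j\big],
\]
where the last step uses exchangeability of the calibration points given the test point.
Substituting \eqref{eq:pi} into \eqref{eq:starrisk}, the terms with $\bar H_j$ cancel.
The risk is exactly $\tilde\beta_j\E[V_j^{(N)}G_j]$, and \eqref{eq:target} completes the proof.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:missed} and Theorem~\ref{thm:obj}}\label{pf:obj}

\begin{proof}[Proof of Lemma~\ref{lem:missed}]
Let $\cA_j^*=\{i\in[N]:S^{(i)}_{1:j}\preceq\lambda^*_{1:j}\}$, so that $D_j=|\cA_j\setminus\cA_j^*|$.
Condition on $U_{1:(j-1)}$.
The set $F=\{i\in\cA_{j-1}:S_j^{(i)}>\lambda_j^*\}$ is an initial segment of the list at stage $j$.
Let $K=|F|$ and $d=|F\setminus\cA^*_{j-1}|\le D_{j-1}$.
The total cost of $F$ is at most $N\bar L_j(\lambda^*)+b_jd$.

A point of $\cA_j\setminus\cA_j^*$ outside $F$ lies in $\cA_{j-1}\setminus\cA_{j-1}^*$, so there are at most $D_{j-1}-d$ such points.
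The expected number of points of $F$ that survive stage $j$ is $\sum_{k\le K}(1-p_k)$.
If this is nonzero, then $r_K<b_j$, and
\[
a_j\sum_{k\le K}(1-p_k)\le\sum_{k\le K}v_k(1-p_k)=\sum_{k\le K}v_k-N\beta_j+r_K
\le N(\bar L_j(\lambda^*)-\beta_j)_++b_j(d+1).
\]
Add the two contributions, use $D_{j-1}-d+(b_j/a_j)d\le(b_j/a_j)D_{j-1}$, and average over $U_{1:(j-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
\emph{Part 1.}
We first show that $\hat\lambda\preceq\lambda$ for every $\lambda\in\Lambda$ such that, for each $j$,
\begin{equation}\label{eq:bump}
\lambda_j=\lmax_j\qquad\text{or}\qquad\sum_{i=1}^nL_j^{(i)}(\lambda)+b_j\le N\beta_j .
\end{equation}
Suppose that $\hat\lambda_\ell\le\lambda_\ell$ for $\ell<j$.
If $\lambda_j=\lmax_j$, then $\hat\lambda_j\le\lambda_j$ is immediate.
Otherwise, note that a calibration point that survives stage $\ell$ has $S_\ell\le\hat\lambda_\ell$, so every point of $\hat\cA_{j-1}$ passes $\lambda_{1:(j-1)}$.
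Let $k$ be the number of listed points with $S_j>\lambda_j$.
By \eqref{eq:bump} their total cost is at most $N\beta_j-b_j$, so $r_k\ge b_j$.
Hence $k^*>k$ and $\hat\lambda_j\le\lambda_j$, which completes the induction.

We now recall \multirisk.
Let $Q_j(\lambda_{1:(j-1)};\beta)$ be the least $\lambda_j\in\Lambda_j$ with $\sum_{i\le n}L_j^{(i)}(\lambda_{1:j})+b_j\le N\beta$, or $\lmax_j$ if there is none.
The minimum is attained by right-continuity, and $Q_j$ is non-decreasing in $\lambda_{1:(j-1)}$ and non-increasing in $\beta$.
\multirisk{} computes
\[
\lambda_j^{(k)}=Q_j\Big(\lambda_{1:(j-1)}^{(k+1)};\ \beta_j-(k-1)\frac{b_j-a_j}{N}\Big),\qquad k\in[m-j+1],
\]
and returns $\lambda^{\mathrm{MR}}=\lambda^{(1)}$.
By induction on $j$, $\lambda_j^{(k)}$ is non-decreasing in $k$.
Since $L_j$ is non-decreasing in its first $j-1$ arguments and $\lambda^{(1)}_{1:(j-1)}\preceq\lambda^{(2)}_{1:(j-1)}$, the vector $\lambda^{\mathrm{MR}}$ satisfies \eqref{eq:bump}.

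\emph{Part 2.}
By Lemma~\ref{lem:couple},
\[
L_{m+1}^{(N)}(\hat\lambda)-L_{m+1}^{(N)}(\lambda^*)\le b_{m+1}I(N\in\cA_m\setminus\cA_m^*).
\]
By symmetry, the right side has expectation $b_{m+1}\E D_m/N$.
Let $\theta_j$ be the probability of behavior $j$ under $\lambda^*$.
Feasibility and independence give
\[
\E(\bar L_j(\lambda^*)-\beta_j)_+\le\tfrac12\,\E|\bar L_j(\lambda^*)-\E L_j(\lambda^*)|\le\tfrac12\,b_j\sqrt{\theta_j/N}.
\]
Iterating Lemma~\ref{lem:missed} yields $\E D_m\le\kappa\sum_j(1+\frac12\sqrt{N\theta_j})$.
Since $\sum_j\theta_j\le1$, we have $\sum_j\sqrt{\theta_j}\le\sqrt m$, and the bound follows.

The objective of \peelstar{} exceeds that of $\peel(I_0)$ by at most $b_{m+1}\E(1-\pi_0)=O(1/n)$.
Replacing $N$ by $|I_0|+1=N-O(\log n)$ changes the bound by $O(n^{-3/2}\log n)$.

\emph{Part 3.}
After rescaling the scores, we may assume $[0,3]\subseteq\Lambda_j$.
Let $\theta=1/(2m)$.
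Each datapoint has a type $T$, equal to $0$ with probability $1/2$ and to each $j\in[m]$ with probability $\theta$.
Given $T$, the scores are independent, and $S_j$ is uniform on $(2,3)$ if $T=j$, on $(1,2)$ if $T=0$, and on $(0,1)$ otherwise.
Set $V_j\equiv b_j$ for $j\in[m]$ and $V_{m+1}=b_{m+1}I(T\ne0)$.
The thresholds $(2,\dots,2)$ are feasible and have objective zero.

Fix a procedure that is valid on $\cP$, and consider the test point.
Let $\alpha_1$ be the probability that $T\ne0$ and filter $T$ catches it.
Let $\alpha_2$ be the probability that $T\ne0$ and another filter catches it.
Let $\alpha_0$ be the probability that $T=0$ and some filter catches it.
Validity gives $\alpha_0+\alpha_1+\alpha_2\le m\theta=1/2$.

The event counted by $\alpha_2$ requires $\min_j\hat\lambda_j<1$, and in that case a test point of type $0$ is always caught.
Since $\hat\lambda$ is independent of the test point,
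$\alpha_2\le\frac12\PP(\min_j\hat\lambda_j<1)\le\alpha_0$.
Thus $\alpha_2\le\frac12(\frac12-\alpha_1)$, and the objective satisfies
\begin{equation}\label{eq:objlb}
\E L_{m+1}^{(N)}(\hat\lambda)=b_{m+1}\Big(\frac12-\alpha_1-\alpha_2\Big)\ge\frac{b_{m+1}}2\Big(\frac12-\alpha_1\Big).
\end{equation}

Let $\hat\theta_j$ be the fraction of the $N$ points with type $j$.
Conditionally on the unordered sample, the data have a law in $\cP$.
Under this law, behavior $j$ has probability at most $\theta$, and the event $T=j$ has probability $\hat\theta_j$.
Therefore
\[
\alpha_1\le\sum_{j=1}^m\E\min\{\theta,\hat\theta_j\}=\frac12-\frac m2\,\E|\hat\theta_1-\theta| .
\]
The centered binomial variable $Y=N(\hat\theta_1-\theta)$ has variance $\tau^2\ge N/(4m)\ge1/2$, and $\E Y^4\le3\tau^4+\tau^2\le5\tau^4$.
By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\tau/\sqrt5$.
Substituting into \eqref{eq:objlb} gives
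\[
\E L_{m+1}^{(N)}(\hat\lambda)\ge\frac{b_{m+1}}{8\sqrt5}\sqrt{\frac mN}\ge\frac{b_{m+1}}{18}\sqrt{\frac mN}.\qedhere
\]
\end{proof}

\end{document}
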